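\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\hi}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Null boundary controllability of the heat equation on networks of rods with point masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heat flow on a finite connected network of rods with Dirichlet or Neumann controls at prescribed vertices, possibly only one. The heat capacity is any finite measure of full support. We show that the system is null controllable in every time $T$, at cost $Ce^{C/T}$, once $\kappa$ point masses of almost any sizes are attached at almost any positions on suitably chosen rods. The number $\kappa$ is an explicit function of the graph and the control set. It vanishes for a chain controlled at one end, and it is the least number that works for all heat capacities. For uniform rods with prescribed masses at the vertices, we also show that one boundary control suffices for almost all lengths, provided every cycle has at least two branching vertices. The proofs combine estimates for approximate eigenfunctions with the moment method.
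\end{abstract}

\section{Introduction}

The subject of this article is the null controllability of the temperature in a network of rods carrying point masses. The network is a finite connected metric graph $G$ with vertex set $V$ and $n\ge1$ edges $e\simeq[0,\ell_e]$. Looping and parallel edges are allowed. A vertex of degree one is called an \emph{end}. We fix a nonempty set $R\subset V$ of controlled vertices and a set $D$ of ends outside $R$, and study the system
\begin{equation}\label{sys}
\begin{cases}
m\dot y-y''+qy=0 & \text{inside each edge},\\
y(t,\cdot)\text{ is continuous} & \text{at each vertex},\\
m(\{v\})\dot y(t,v)=\sum_{e\sim v}\partial_e y(t,v)-q(\{v\})y(t,v), & v\in V\setminus(D\cup R),\\
y(t,v)=0, & v\in D.
\end{cases}
\end{equation}
A set of ends $R_D\subset R$ carries Dirichlet controls
\begin{equation}\label{dir}
y(t,v)=f_v(t),\qquad v\in R_D,
\end{equation}
and the other vertices of $R$ carry Neumann controls
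\begin{equation}\label{neu}
m(\{v\})\dot y(t,v)=\sum_{e\sim v}\partial_e y(t,v)-q(\{v\})y(t,v)+f_v(t),\qquad v\in R\setminus R_D.
\end{equation}
Dots and primes stand for derivatives in time and space. The derivative $\partial_e$ points into $e$, and a looping edge is counted twice at its vertex. The heat capacity $m$ is a finite positive Borel measure that charges every open subinterval of every edge and has no atom on $D\cup R_D$. Its atoms are the point masses. The potential $q$ is a finite nonnegative measure. The initial state $y^0$ belongs to $\hi=L^2(G,m)$.

If $G=[-1,1]$, $D=\{-1\}$, $R=\{1\}$, $m=dx+\delta_0$ and $q=0$, we recover the two rods and the internal mass considered by Hansen and Martinez \cite{HM}. A conductivity $\sigma>0$ with $1/\sigma\in L^1$ is covered by taking $\int dx/\sigma$ as the coordinate on each edge.

Hansen and Martinez proved that their system is null controllable in every time with either type of control. Ben Amara and Bouzidi \cite{BB} allowed variable coefficients. Ammari and Bouzidi \cite{AB} treated Dirichlet control of a chain with finitely many masses and with density and conductivity of class $H^2$ on each rod. For a rod with rough coefficients and no masses, see Martin, Rosier and Rouchon \cite{MRR}.

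On networks without masses, the standard sufficient condition is geometric: every cycle, and every path between two ends, must meet the controls \cite{DZ,ABP,ADJL}. When this condition fails there may be eigenfunctions that the controls do not see. D\'ager and Zuazua \cite{DZ} showed that a star of uniform rods can still be controlled from one end under Diophantine conditions on the lengths. Ammari, Duca, Joly and Le Balc'h obtained the corresponding result for internal controls, and conjectured that controllability is generic on more general graphs \cite[Theorem 1.15 and Conjecture 7.9]{ADJL}.

We show that point masses can take the place of missing controls, and we determine how many are needed. A \emph{bridge} is an edge that lies on no cycle. Deleting all bridges splits $G$ into connected \emph{pieces}, which may be single vertices. A piece is \emph{terminal} if exactly one bridge is attached to it. Let $p=p(G,R)$ be the number of terminal pieces that contain no vertex of $R$, and put
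\[
\kappa=\kappa(G,R)=\beta+\max(p-1,0),\qquad \beta=n-|V|+1 .
\]
We prove three theorems.

\begin{thm}\label{masses}
There is a set $S$ of $\kappa$ edges, depending only on the combinatorial graph and on $R$, with the following property. Let the lengths, the sets $D$, $R_D$ and the measures $m$, $q$ be as above. For Lebesgue almost every choice of points $\xi_e\in e$ and numbers $M_e>0$, $e\in S$, system \eqref{sys}--\eqref{neu} with heat capacity
\[
m+\sum_{e\in S}M_e\delta_{\xi_e}
\]
is null controllable in every time. More precisely, there is $C>0$ such that for every $T>0$ and every initial state $y^0$ some control $f\in L^2(0,T;\R^R)$ gives $y(T)=0$ and satisfies
\begin{equation}\label{cost}
\|f\|_{L^2(0,T)}\le Ce^{C/T}\|y^0\|_\hi .
\end{equation}
\end{thm}

\begin{thm}\label{sharp}
Let $G$, $R$, $R_D$, $D$ be arbitrary and $q=0$. There is a heat capacity with constant density on each edge for which the system is not null controllable in any time after fewer than $\kappa$ point masses are added, whatever their sizes and positions.
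\end{thm}

\begin{thm}\label{lengths}
Suppose that every cycle of $G$ contains at least two vertices of degree at least three. Let $R$ consist of one end $v_0$, with Dirichlet or Neumann control. Let $q=0$ and $m=dx+\sum_{v\notin D\cup R_D}M_v\delta_v$, with prescribed $M_v\ge0$. Then for almost every $(\ell_e)\in(0,\infty)^n$ the system is null controllable in every time, and \eqref{cost} holds.
\end{thm}

We have $\kappa=0$ exactly when $G$ is a tree with at most one uncontrolled end. No mass is then added and there is no exceptional set, so Theorem \ref{masses} contains the null controllability of the chains in \cite{HM,BB,AB} by $L^2$ controls. Its main content is the case $\kappa>0$. For instance, any network can be controlled from any one of its ends after $\beta+p-1$ arbitrarily small masses are attached, whatever its lengths and symmetries. For one controlled end, $\kappa+1$ is the maximal eigenvalue multiplicity found by Kac and Pivovarchik \cite{KP}. Theorem \ref{lengths} is a statement of the kind conjectured in \cite{ADJL}, for boundary control and with masses allowed. Solutions are understood by transposition, as explained in Section \ref{prelim}.

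A point mass acts as a local feedback. In finite dimensions, the use of local feedbacks to gain controllability from one input goes back to Corfmat and Morse \cite{CM}. Our main step is Lemma \ref{onemass}: a generic mass makes an approximate eigenfunction small on a whole edge as soon as it is small at one endpoint. We spread this smallness through $G$ by a variant of zero forcing \cite{AIM}. Theorem \ref{lengths} uses instead a theorem of Berkolaiko and Liu \cite{BL}, which we make quantitative. Both arguments yield a resolvent estimate of the type studied in \cite{DM}. Section \ref{control} turns it into controls by the moment method \cite{FR}, with close eigenvalues grouped as in \cite{BBM}.

\section{Preliminaries}\label{prelim}

We first give a meaning to solutions. Functions are real unless the spectral parameter is complex. We write $|\nu|$ for the total variation of a measure and $|G|$ for the total length. Let $H^1(G)$ consist of the continuous functions that are $H^1$ on each edge, and set
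\[
\W=\{u\in H^1(G):u|_D=0\},\qquad \W_0=\{u\in\W:u|_{R_D}=0\},
\]
\[
a(u,w)=\int u'w'\,dx+\int uw\,dq,\qquad a^m_z(u,w)=a(u,w)-z\int uw\,dm .
\]
The oscillation of $u$ is at most $|G|^{1/2}\|u'\|_{L^2}$. Hence
\begin{equation}\label{sob}
\|u\|_\infty\le C_0\|u\|_1,\qquad \|u\|_1^2:=a(u,u)+\|u\|_\hi^2,\qquad C_0=|m|^{-1/2}+|G|^{1/2}.
\end{equation}
The embedding of $\W_0$ in $\hi$ is injective, dense and compact. So $a$ defines on $\hi$ a nonnegative self-adjoint operator $A$, with form domain $\W_0$, eigenvalues $\la_1\le\la_2\le\cdots$ and orthonormal eigenfunctions $\varphi_j$.

For $u\in D(A)$ the derivative $u'$ has bounded variation on each edge. Define $Bu\in\R^R$ by $(Bu)_v=\partial_eu(v)$ for $v\in R_D$ and $(Bu)_v=u(v)$ otherwise. Integration by parts gives
\begin{equation}\label{green}
a(u,w)=\int (Au)w\,dm-\sum_{v\in R_D}(Bu)_v\,w(v),\qquad w\in\W .
\end{equation}
Testing \eqref{sys}--\eqref{neu} against $\varphi_j$ leads to the definition of the solution by transposition: $y=\sum y_j\varphi_j$, where
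\begin{equation}\label{modes}
y_j(t)=e^{-\la_jt}\langle y^0,\varphi_j\rangle_\hi+\int_0^te^{-\la_j(t-s)}B\varphi_j\cdot f(s)\,ds .
\end{equation}
By \eqref{sob} and \eqref{green}, $B$ is bounded on $D(A)$, so $\sum|B\varphi_j|^2(1+\la_j)^{-2}<\infty$. Thus $y\in C([0,T];\W_0')$. If $R_D=\emptyset$, then $B$ is bounded on $\W_0$ and $y\in C([0,T];\hi)$.

We measure how far $u\in\W$ is from being an eigenfunction by
\[
r_m(u,\la)=\sup\{|a_\la^m(u,w)|:w\in\W,\ \|w\|_\infty\le1\}.
\]
When this is finite, the Riesz theorem provides a measure $g$ on $G\setminus D$ with $|g|=r_m(u,\la)$ such that
\begin{equation}\label{strong}
\begin{aligned}
du'&=u\,d(q-\la m)-dg&&\text{inside each edge},\\
\textstyle\sum_{e\sim v}\partial_eu(v)&=(q-\la m)(\{v\})\,u(v)-g(\{v\})&&\text{for }v\in V\setminus D .
\end{aligned}
\end{equation}
The goal of this section is to prove, in the situations of Theorems \ref{masses} and \ref{lengths}, the estimate
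\begin{equation}\label{H}
\|u\|_\infty\le Ce^{C\sqrt\la}\Big(r_m(u,\la)+\max_R|u|\Big),\qquad u\in\W,\ \la\ge0 .
\end{equation}
It always holds for $0\le\la\le(8|G||m|)^{-1}$. Indeed, if $\|u\|_\infty=1$ then
\begin{equation}\label{energy}
\int u'^2\,dx\le r_m(u,\la)+\la|m| .
\end{equation}
For such $\la$ this gives $1\le\max_R|u|+(|G|r_m(u,\la)+1/8)^{1/2}$. So either $\max_R|u|\ge1/2$ or $r_m(u,\la)\ge1/(8|G|)$.

\subsection{Spectral analysis for a general network}

\begin{lemma}\label{res}
Let $\mathcal V$ be a closed subspace of $H^1(G)$. Let $\Sigma$ be the spectrum of the form $a$ on $\mathcal V$ relative to the scalar product of $L^2(m)$, and put $d(z)=\min(1,\dist(z,\Sigma))$.
\begin{enumerate}
\item[(a)] At most $C_0^2|m|(1+\Lambda)$ eigenvalues, counted with multiplicity, lie in $[0,\Lambda]$.
\item[(b)] Let $z\notin\Sigma$, and let $F$ be a linear functional on $\mathcal V$ with $|F(w)|\le\ep\|w\|_\infty$. There is a unique $u\in\mathcal V$ with $a^m_z(u,\cdot)=F$, and $\|u\|_\infty\le C_0^2(2+|z|)\ep/d(z)$.
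\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_j$ be the eigenvalues and $w_j$ the eigenfunctions, normalized in $L^2(m)$. The functions $(1+t_j)^{-1/2}w_j$ form an orthonormal basis of $(\mathcal V,\|\cdot\|_1)$. By \eqref{sob},
\[
\sum_j\frac{|F(w_j)|^2}{1+t_j}\le C_0^2\ep^2 .
\]
Taking $F(w)=w(x)$ and integrating against $m$ gives $\sum(1+t_j)^{-1}\le C_0^2|m|$, and hence (a). In (b) we have $u=\sum F(w_j)w_j/(t_j-z)$. Since $(1+t_j)/|t_j-z|\le(2+|z|)/d(z)$, it follows that $\|u\|_1\le C_0(2+|z|)\ep/d(z)$.
\end{proof}

\begin{lemma}\label{ode}
Let $du'=u\,d\nu-dg$ on $(0,\ell)$, where $\nu$, $g$ are finite measures, $|\nu|\le k^2$ and $k\ge1$. Put $Y=|u|+|u'|$, where $u'$ is either one-sided derivative. With $C$ depending only on $\ell$:
\begin{enumerate}
\item[(a)] $Y(x)\le Ce^{Ck}(Y(x_0)+|g|)$ for all $x,x_0\in[0,\ell]$;
\item[(b)] $\sup|u'|\le(2/\ell+k^2)\|u\|_\infty+|g|$;
\item[(c)] if $u$ is real, $g=0$ and $Y(0)\ge1$, then $\{x:|u(x)|\le\ep\}$ has length at most $Ce^{Ck}\ep$.
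\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Gronwall's inequality to $k|u|+|u'|$ with the measure $k\,dx+k^{-1}d|\nu|$, whose mass is at most $k(\ell+1)$. For (b), note that the mean of $u'$ has modulus at most $2\|u\|_\infty/\ell$ and its oscillation is at most $k^2\|u\|_\infty+|g|$.

In (c), part (a) gives $Y\ge\eta:=(Ce^{Ck})^{-1}$ everywhere. We may assume $\ep\le\eta/(8k^2)$, since otherwise the claim is trivial. Divide $[0,\ell]$ into at most $1+8k^2\ell$ intervals of length at most $1/(8k^2)$. Let $I$ be one of them that meets $\{|u|\le\ep\}$. Then $P=\sup_I|u'|\ge\eta/2$, and the oscillation of $u'$ on $I$ is at most
\[
k^2\big(\ep+P/(8k^2)\big)\le3P/8 .
\]
So $u'$ has constant sign on $I$ and $|u'|\ge\eta/4$ there. Thus $I$ contributes at most $8\ep/\eta$.
\end{proof}

\begin{lemma}\label{det}
Let $d(z)=\min(1,\inf_j|z-\la_j|)$. There is an entire function $\Delta$ that vanishes at every $\la_j$ and satisfies
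\[
c\,\big(d(z)(1+|z|)^{-3}\big)^{2n}\le|\Delta(z)|\le C_1e^{C_1\sqrt{|z|}}
\]
for some $c,C_1>0$.
\end{lemma}

\begin{proof}
For $\alpha\in\mathbb C^{2n}$, let $u_\alpha$ solve $du'=u\,d(q-zm)$ on each edge, with Cauchy data $\alpha$ at the initial points. Picard iteration shows that it is entire in $z$. At each vertex $v$, let $u_\alpha(v)$ be the limit along one chosen edge. Let $\mathsf M(z)\alpha\in\mathbb C^{2n}$ list the values at $D\cup R_D$ and, at every other vertex $v$, the differences between the other limits and $u_\alpha(v)$, together with
\[
\sum_{e\sim v}\partial_eu_\alpha(v)-(q-zm)(\{v\})u_\alpha(v).
\]
Then $\Delta=\det\mathsf M$ vanishes at the eigenvalues. Lemma \ref{ode}(a) gives the upper bound.

Let $d(z)>0$ and $\ep=|\mathsf M(z)\alpha|$. Subtract from $u_\alpha$ an edgewise affine function of size $O(\ep)$ to obtain $u\in\W_0$ with the same chosen limits outside $D\cup R_D$. Integration by parts gives $|a^m_z(u,w)|\le C(1+|z|)\ep\|w\|_\infty$ for $w\in\W_0$. Lemmas \ref{res}(b) and \ref{ode}(b) then yield $|\alpha|\le C(1+|z|)^3\ep/d(z)$. This bounds all $2n$ singular values of $\mathsf M(z)$ from below.
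\end{proof}

\subsection{Spectral analysis for generic masses}

Call a set $S$ of edges \emph{forcing} for $(G,R)$ if the edges of $G$ can be numbered $e_1,\dots,e_n$, and an endpoint $v_i$ of each $e_i$ chosen, so that:
\begin{enumerate}
\item[(F1)] $v_i$ belongs to $R$ or is an endpoint of an earlier edge;
\item[(F2)] either $e_i\in S$, or $e_i$ is not a looping edge and all other edges at $v_i$ are earlier.
\end{enumerate}
By (F1), no $v_i$ belongs to $D$.

\begin{lemma}\label{forcing}
There is a forcing set with $\kappa(G,R)$ edges.
\end{lemma}

\begin{proof}
Supersets of forcing sets are forcing and $\kappa\le n$, so it suffices to find one with at most $\kappa$ edges. We use induction on $n$, starting with the trivial case $n=0$.

A terminal piece is the same thing as a connected induced subgraph without bridges that is joined to the rest of the graph by exactly one edge. Consequently, if an edge $e$ is deleted, every terminal piece of a component of $G-e$ that contains no endpoint of $e$ is a terminal piece of $G$. In each case below, $e=vw$ is an edge with $v\in R$. We number it first, with chosen endpoint $v$, and continue on $G-e$ with $R\cup\{w\}$ in place of $R$.

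\emph{Case 1: some such $e$ is not a bridge.} Put $e$ in $S$. The graph $G-e$ is connected, $\beta$ drops by one, and $p$ does not increase.

\emph{Case 2: some $v\in R$ is an end.} Its edge $e$ satisfies (F2) without being put in $S$. Discard $v$. Then $\beta$ is unchanged and $p$ does not increase.

\emph{Case 3: neither case applies.} Every vertex of $R$ is then a nonterminal piece by itself, so $p$ counts all terminal pieces. Put any such $e$ in $S$. The pieces and bridges form a tree. Hence the two components of $G-e$ contain $p_1\ge1$ and $p_2\ge1$ terminal pieces of $G$, with $p_1+p_2=p$. Applying the induction hypothesis to each component gives
\[
|S|\le1+\beta+(p_1-1)+(p_2-1)=\kappa .\qedhere
\]
\end{proof}

For the rest of this subsection fix $L\ge1$ and put $\la_*=\big(8|G|(|m|+nL)\big)^{-1}$. Given $\Lambda\ge1$, we write $X\lesssim Y$ if $X\le Ce^{C\sqrt\Lambda}Y$ with $C$ depending only on $G$, $|q|$, $|m|$ and $L$.

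\begin{lemma}\label{onemass}
Let $\mu\ge m$ be a measure with $|\mu|\le|m|+nL$. Let $e$ be an edge with an endpoint $v\notin D$, and let $0<\delta<1$. Consider the set of $(\xi,M)\in e\times[1/L,L]$ for which there exist $\la\in[\la_*,\Lambda]$ and $u\in\W$ with
\begin{equation}\label{bad}
\|u\|_\infty=1,\qquad |u(v)|\le\delta^{12},\qquad r_{\mu+M\delta_\xi}(u,\la)\le\delta^{12},\qquad \max_e|u|\ge\delta .
\end{equation}
This set is closed and has measure $\lesssim\delta$.
\end{lemma}

\begin{proof}
By \eqref{energy}, a sequence of functions satisfying \eqref{bad} has a subsequence that converges uniformly and weakly in $H^1(G)$. The conditions pass to the limit, also when the sizes and positions of several masses vary. So the set is closed, and the same holds for the similar sets defined below.

Put $\ep=\delta^{12}$, $\rho=\delta^5$ and $\tau=\delta^2$. Parametrize $e$ so that $x=0$ is $v$. We may assume that $\delta$ is below any given threshold of the form $(Ce^{C\sqrt\Lambda})^{-1}$, since otherwise there is nothing to prove. Lemma \ref{res} applies to $\mu$ with the same $C_0$.

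\emph{Case 1: $|u(\xi)|\le\tau$.} Then $r_\mu(u,\la)\le\ep+\Lambda L\tau\lesssim\tau$. By Lemma \ref{res}(b) for $\W$ and $\mu$, there is an eigenvalue $\la'\le\Lambda+1$ of that problem with $|\la-\la'|\lesssim\tau$. Hence $r_\mu(u,\la')\lesssim\tau$.

Let $\chi$ solve $d\chi'=\chi\,d(q-\la'\mu)$ on $e$ with $\chi(0)=0$ and $\chi'(0)=1$. Put $b=u'(0)$. Lemma \ref{ode}(a) gives
\[
\max_e|u-b\chi|\lesssim\tau,\qquad \max_e|\chi|\lesssim1 .
\]
Since $\max_e|u|\ge\delta$ and $\tau=\delta^2$, we get $\delta\lesssim|b|$. Therefore $|\chi(\xi)|\lesssim\tau/\delta=\delta$. By Lemma \ref{ode}(c), this confines $\xi$ to a set of length $\lesssim\delta$. The function $\chi$ depends only on $\la'$, and the number of possible $\la'$ is $\lesssim1$ by Lemma \ref{res}(a). So this case contributes measure $\lesssim\delta$.

\emph{Case 2: $|u(\xi)|\ge\tau$.} Round $\la$ up to a point $\la'$ of the grid $\ep\mathbb Z\cap[\la_*,\Lambda+1]$. Then $(\xi,M)$ belongs to the closed set $E_{\la'}$ of pairs for which some $u\in\W$ satisfies
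\[
\|u\|_\infty=1,\qquad|u(\xi)|\ge\tau,\qquad|u(v)|\le\ep,\qquad r_{\mu+M\delta_\xi}(u,\la')\le(1+|\mu|+L)\ep .
\]
Suppose that $(\xi,M_1)$ and $(\xi,M_2)$ lie in $E_{\la'}$, with functions $u_1$ and $u_2$. By symmetry of the forms,
\[
\la'(M_2-M_1)u_1(\xi)u_2(\xi)=a^{\mu+M_1\delta_\xi}_{\la'}(u_1,u_2)-a^{\mu+M_2\delta_\xi}_{\la'}(u_2,u_1).
\]
Thus, for each fixed $\xi$, the section of $E_{\la'}$ has diameter $\lesssim\ep/\tau^2$.

Let $\Sigma_v$ be the spectrum for the measure $\mu$ on $\W^v=\{w\in\W:w(v)=0\}$. By Lemma \ref{res}(a), the number of grid points within $\rho$ of $\Sigma_v$ is $\lesssim\rho/\ep$. The corresponding sets $E_{\la'}$ have total measure $\lesssim\rho/\tau^2=\delta$.

Now let $\dist(\la',\Sigma_v)\ge\rho$. Let $w_0$ be edgewise affine, equal to $1$ at $v$ and to $0$ at the other vertices. Integration by parts shows that $|a^\mu_{\la'}(w_0,w)|\lesssim\|w\|_\infty$ for all $w\in\W$. Lemma \ref{res}(b) therefore provides $\psi\in w_0+\W^v$ such that
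\[
a^\mu_{\la'}(\psi,w)=0\quad(w\in\W^v),\qquad\|\psi\|_\infty\lesssim1/\rho .
\]
This function does not depend on $(\xi,M)$. Let $(\xi,M)\in E_{\la'}$, with function $u$. Since $u-u(v)w_0\in\W^v$,
\[
\la'Mu(\xi)\psi(\xi)=u(v)\,a^\mu_{\la'}(\psi,w_0)-a^{\mu+M\delta_\xi}_{\la'}(u,\psi).
\]
Both terms on the right have modulus $\lesssim\ep/\rho$, so $|\psi(\xi)|\lesssim\ep/(\rho\tau)$. On $e$, the function $\psi$ solves the homogeneous equation and $\psi(0)=1$. By Lemma \ref{ode}(c), $\xi$ lies in a set of length $\lesssim\ep/(\rho\tau)$. There are $\lesssim1/\ep$ grid points, so the remaining sets $E_{\la'}$ have total measure
\[
\lesssim\frac1\ep\cdot\frac{\ep}{\rho\tau}\cdot\frac{\ep}{\tau^2}=\delta .\qedhere
\]
\end{proof}

\begin{prop}\label{Hmasses}
Let $S$ be forcing. For almost every $\mathbf x=(\xi_e,M_e)_{e\in S}$, estimate \eqref{H} holds with $m$ replaced by $m_{\mathbf x}=m+\sum_{e\in S}M_e\delta_{\xi_e}$. If $S$ is empty, it holds for $m$.
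\end{prop}

\begin{proof}
It is enough to treat $M_e\in[1/L,L]$ for each integer $L$. The range $\la\le\la_*$ was settled after \eqref{H}. Given $\Lambda\ge1$ and $0<\eta<1$, put
\[
\delta_i=\eta^{12^{n-i}},\qquad 0\le i\le n,
\]
so that $\delta_{i-1}=\delta_i^{12}$. Let $\Theta$ be the set of $\mathbf x$ such that, for some $e_i\in S$, conditions \eqref{bad} can be met with $e=e_i$, $v=v_i$, $\delta=\delta_i$ and total heat capacity $m_{\mathbf x}$. This set is closed. Fix all masses except the one on $e_i$ and include them in $\mu$. Lemma \ref{onemass} and Fubini's theorem show that $\Theta$ has measure $\lesssim\eta$. If $S$ is empty, so is $\Theta$.

Let $\mathbf x\notin\Theta$ and $\la\in[\la_*,\Lambda]$. Suppose that
\[
\|u\|_\infty=1,\qquad r_{m_{\mathbf x}}(u,\la)\le\delta_0,\qquad\max_R|u|\le\delta_0 .
\]
We show by induction that $\max_{e_i}|u|<\delta_i$, provided that $\eta$ is below a threshold $(Ce^{C\sqrt\Lambda})^{-1}$. By (F1), $|u(v_i)|\le\delta_{i-1}$. If $e_i\in S$, the claim follows from $\mathbf x\notin\Theta$. Otherwise all other edges at $v_i$ are earlier, and Lemma \ref{ode}(b) gives $|u'|\lesssim\delta_{i-1}$ on them. The vertex condition in \eqref{strong} then gives $|\partial_{e_i}u(v_i)|\lesssim\delta_{i-1}$. By Lemma \ref{ode}(a),
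\[
\max_{e_i}|u|\lesssim\delta_{i-1}\le\eta\,\delta_i,
\]
which proves the claim. It follows that $\|u\|_\infty<1$, a contradiction. Hence
\begin{equation}\label{level}
r_{m_{\mathbf x}}(u,\la)+\max_R|u|\ge\eta^{12^n}\|u\|_\infty,\qquad u\in\W,\quad\la_*\le\la\le\Lambda .
\end{equation}

Take $\Lambda=k^2$ and $\eta=e^{-Kk}$ for $k=1,2,\dots$. If $K$ is large, then $\eta$ is below the threshold and the measures of the sets $\Theta$ are summable. By the Borel--Cantelli lemma, for almost every $\mathbf x$ there is $k_0$ such that \eqref{level} holds for all $k\ge k_0$. Choosing $k=\max(k_0,\lceil\sqrt\la\,\rceil)$ gives \eqref{H}.
\end{proof}

\subsection{Spectral analysis for generic lengths}

This subsection uses three published results.
\begin{enumerate}
\item[(i)] (Berkolaiko and Liu \cite{BL}.) Consider $-d^2/dx^2$ on a finite connected graph that is not a circle. Impose Dirichlet conditions at some ends. At the other vertices impose continuity and $\sum_{e\sim v}\partial_eu(v)=c_vu(v)$, with fixed real $c_v$. For a residual set of length vectors, each eigenfunction is either nonzero at all non-Dirichlet vertices or supported on a loop. Here a loop is a cycle with at most one vertex of degree other than two.
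\item[(ii)] (\L ojasiewicz inequality \cite[Section 2.6]{BCR}.) If $\phi\ge0$ is a continuous semialgebraic function on a compact semialgebraic set and has a zero, then $\phi\ge c\,\dist(\cdot,\phi^{-1}(0))^{N_0}$ for some $c,N_0>0$.
\item[(iii)] (\cite[Chapter 5]{YC}.) A bounded semialgebraic set of dimension at most $j$ can be covered by $C\rho^{-j}$ balls of radius $\rho$, for all $0<\rho\le1$.
\end{enumerate}
The passage to a torus in the next proof is due to Barra and Gaspard \cite{BG}. For its use in genericity questions, see \cite{Alon}.

\begin{prop}\label{Hlengths}
Under the hypotheses of Theorem \ref{lengths}, estimate \eqref{H} holds for almost every length vector $\ell=(\ell_e)$.
\end{prop}

\begin{proof}
For $k>0$ and $\alpha=(\alpha_e,\tilde\alpha_e)\in\R^{2n}$, let $U=\alpha_e\cos kx+\tilde\alpha_e\sin kx$ on each edge. Put $s=k/(1+k)$ and $\vartheta=k\ell\bmod2\pi$. Set $M_v=0$ on $R_D$. Let $\mathsf K(s,\vartheta)\alpha$ list the jumps of $U$ at the vertices, its values on $D\cup\{v_0\}$, and the numbers
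\[
(1-s)\,k^{-1}\sum_{e\sim v}\partial_eU(v)+sM_vU(v),\qquad v\notin D,
\]
where $U(v)$ is read on one chosen edge. The entries of $\mathsf K$ are polynomials in $s$, $\cos\vartheta_e$ and $\sin\vartheta_e$. Thus
\[
\phi(s,\vartheta)=\min_{|\alpha|=1}|\mathsf K(s,\vartheta)\alpha|
\]
is continuous and semialgebraic on $[0,1]\times(S^1)^n$. Let $Z$ be the set of its zeros with $0<s<1$.

\emph{Step 1: $\dim Z\le n-1$.} Otherwise $Z$ contains a smooth manifold $Z_0$ of dimension $n$. Near one of its points use the coordinates $t=s/(1-s)$ and a lift of $\vartheta$ to $(0,\infty)^n$. For $j\in\mathbb N^n$ put
\[
\Phi_j(t,\vartheta)=t(\vartheta+2\pi j).
\]
Let $(t,\vartheta)\in Z_0$, and let $\alpha\ne0$ be in the kernel of $\mathsf K$. On the graph with lengths $\Phi_j(t,\vartheta)$, the function $\alpha_e\cos(x/t)+\tilde\alpha_e\sin(x/t)$ is an eigenfunction of the problem in (i), with Dirichlet set $D$ and $c_v=-M_v$. It vanishes at $v_0$.

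The kernel of $d\Phi_j$ is spanned by $(t,-\vartheta-2\pi j)$. As $j$ varies these vectors span $\R^{n+1}$, so at the chosen point one of them is not tangent to $Z_0$. For this $j$, the image $\Phi_j(Z_0)$ contains an open set of length vectors. Since $G$ has no loop, this contradicts (i).

\emph{Step 2: a lower bound for $\phi$.} Fix $L$. For an integer $\Lambda\ge2$ put $\rho=\Lambda^{-3n-2}$. Call $\ell\in(0,L]^n$ bad if $(s(k),k\ell)$ lies within $\rho$ of $Z$ for some $k\in[1/\Lambda,\Lambda]$. By (iii), the $\rho$-neighborhood of $Z$ is covered by $C\rho^{1-n}$ balls of radius $2\rho$.

For one such ball, all the values of $k$ concerned lie within $C\Lambda^2\rho$ of one of them, say $k_0$. So each $k_0\ell_e$ lies within $C\Lambda^2\rho$ of a fixed angle, modulo $2\pi$. Since $k_0\ge1/\Lambda$, this confines $\ell$ to a set of measure at most $C(\Lambda^3\rho)^n$. The bad vectors therefore have measure at most
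\[
C\rho^{1-n}(\Lambda^3\rho)^n=C\Lambda^{-2}.
\]
Hence almost every $\ell$ is bad for only finitely many $\Lambda$. Fix such an $\ell$ and put $k_*=(8|G||m|)^{-1/2}$. Applying (ii) to $s(1-s)\phi$, whose zero set is $Z\cup\{s=0\}\cup\{s=1\}$, we find $c,N_1>0$ with
\begin{equation}\label{poly}
\phi(s(k),k\ell)\ge c(1+k)^{-N_1},\qquad k\ge k_* .
\end{equation}

\emph{Step 3: conclusion.} Let $u\in\W$ and $k\ge k_*$, with $r=r_m(u,k^2)<\infty$. Choose $\alpha$ so that $U$ and $u$ have the same Cauchy data at the initial point of each edge. Lemma \ref{ode}(a) gives $|u-U|+|u'-U'|\le Ce^{Ck}r$. By \eqref{strong},
\[
|\mathsf K(s(k),k\ell)\alpha|\le Ce^{Ck}\big(r+|u(v_0)|\big).
\]
Now \eqref{poly} bounds $|\alpha|$, and hence $\|u\|_\infty$, as required in \eqref{H}. The range $k\le k_*$ was settled after \eqref{H}.
\end{proof}

\section{Proof of the controllability results}\label{control}

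\subsection{Dirichlet and Neumann control}

The two kinds of control can be handled together. The dual problem consists in estimating $e^{-TA}u$ by the observation $Be^{-tA}u$. In view of Lemma \ref{forcing} and Propositions \ref{Hmasses} and \ref{Hlengths}, Theorems \ref{masses} and \ref{lengths} follow from the next result.

\begin{prop}\label{moment}
If \eqref{H} holds, then system \eqref{sys}--\eqref{neu} is null controllable in every time, with the bound \eqref{cost}.
\end{prop}

\begin{proof}
We may assume $T\le1$, since a null control can be extended by zero. Constants below do not depend on $T$.

\emph{Step 1: groups of eigenvalues.} For $u\in D(A)$, identity \eqref{green} gives
\[
r_m(u,\la)\le|m|^{1/2}\|(A-\la)u\|_\hi+\sum_{v\in R_D}|(Bu)_v| .
\]
Thus \eqref{H} implies
\begin{equation}\label{hautus}
\|u\|_\hi\le h(\la)\big(\|(A-\la)u\|_\hi+|Bu|\big),\qquad h(\la)=Ce^{C\sqrt\la}\ge1 .
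\end{equation}
Let $N=|R|$ and $\gamma(\la)=1/(4Nh(\la))$. Split the indices into groups by cutting after $j$ whenever $\la_{j+1}-\la_j>2\gamma(\la_j)$. Let $J$ be a group and $\la_J$ its first eigenvalue. If $u$ is a combination of its first $N+1$ eigenfunctions, or of all of them if there are fewer, then
\[
\|(A-\la_J)u\|_\hi\le2N\gamma(\la_J)\|u\|_\hi .
\]
By \eqref{hautus},
\begin{equation}\label{group}
\|u\|_\hi\le2h(\la_J)|Bu| .
\end{equation}
Since $B$ takes values in $\R^N$, no group has $N+1$ elements. So \eqref{group} holds on the whole span of the group, and its last eigenvalue $\la_J'$ is at most $\la_J+1/2$.

Let $\Gamma_J\subset\mathbb C$ be the boundary of the $\gamma(\la_J')$-neighborhood of $[\la_J,\la_J']$. It has length less than $3$, lies in $|z-\la_J|\le3/4$, and encloses only the eigenvalues of the group. Its distance to the spectrum is at least $\gamma(\la'_J)$. By Lemma \ref{det},
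\begin{equation}\label{lowdet}
\max_{\Gamma_J}|\Delta|^{-1}\le Ce^{C\sqrt{\la_J}} .
\end{equation}

\emph{Step 2: a multiplier.} We use the classical infinite convolution. With $C_1$ from Lemma \ref{det}, put $K=C_1+1$, $j_0=\lceil12K^2/T\rceil$, and
\[
t_j=\frac{6K^2}{(j_0+j)^2},\qquad\omega(z)=\prod_{j\ge1}\frac{1-e^{-t_jz}}{t_jz}.
\]
Since $\sum t_j\le T/2$, the function $\omega$ is the Laplace transform of a probability measure on $[0,T/2]$. Taking real parts in that integral gives
\begin{equation}\label{lowom}
|\omega(z)|\ge\tfrac12e^{-\la_JT/2},\qquad|z-\la_J|\le1 .
\end{equation}
At $z=is$ with $s$ real, every factor has modulus at most $1$. Those with $j_0+j\le K\sqrt{|s|}$ have modulus at most $1/3$. Hence
\begin{equation}\label{upom}
|\omega(is)|\le e^{j_0+1-K\sqrt{|s|}}\le Ce^{C/T}e^{-K\sqrt{|s|}} .
\end{equation}

\emph{Step 3: the moment problem.} Let $\Pi_J$ be the sum of the principal parts of $1/(\omega\Delta)$ at its poles inside $\Gamma_J$. Outside $\Gamma_J$,
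\[
\Pi_J(z)=\frac1{2\pi i}\oint_{\Gamma_J}\frac{d\zeta}{\omega(\zeta)\Delta(\zeta)(z-\zeta)} .
\]
For $|z-\la_J|\ge2$, estimates \eqref{lowdet} and \eqref{lowom} give
\[
|\Pi_J(z)|\le Q_J:=Ce^{C\sqrt{\la_J}+\la_JT/2}.
\]
The function $\Delta\Pi_J$ is entire, because $\omega$ has no zeros inside $\Gamma_J$. The maximum principle on $|z-\la_J|\le2$ shows that $|\Delta(z)\Pi_J(z)|\le CQ_Je^{C_1\sqrt{|z|}}$ for all $z$.

Put $F_J=\omega\Delta\Pi_J$. Inside $\Gamma_J$, the function $1-F_J$ is $\Delta$ times a holomorphic function. Thus $F_J(\la_j)=1$ for $j\in J$, while $F_J(\la_j)=0$ for $j\notin J$. Moreover, $e^{zT/4}F_J(z)$ has exponential type at most $T/4$, and by \eqref{upom}
\[
|F_J(is)|\le Ce^{C/T}Q_Je^{-\sqrt{|s|}} .
\]
The Paley--Wiener theorem provides $\theta_J\in L^2(0,T)$ with
\[
\int_0^T\theta_J(t)e^{-\la_jt}\,dt=\begin{cases}1,&j\in J,\\0,&j\notin J,\end{cases}\qquad\|\theta_J\|_{L^2}\le Ce^{C/T}Q_J .
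\]

\emph{Step 4: observability and control.} Let $u$ be a finite combination of eigenfunctions, $u_J$ its component in the group $J$, and $Y_u(t)=Be^{-tA}u$. Then $Bu_J=\int_0^T\theta_JY_u\,dt$. By \eqref{group},
\[
\|e^{-TA}u\|_\hi\le\sum_Je^{-\la_JT}\,2h(\la_J)\|\theta_J\|_{L^2}\|Y_u\|_{L^2}
\le Ce^{C/T}\sum_Je^{C\sqrt{\la_J}-\la_JT/2}\|Y_u\|_{L^2}.
\]
We have $C\sqrt\la-\la T/2\le(C+1)^2/(2T)-\sqrt\la$, and $\sum e^{-\sqrt{\la_j}}<\infty$ by Lemma \ref{res}(a). Therefore
\[
\|e^{-TA}u\|_\hi\le Ce^{C/T}\|Y_u\|_{L^2(0,T)} .
\]
Given $y^0\in\hi$, the functional $Y_u\mapsto-\langle y^0,e^{-TA}u\rangle_\hi$ is thus well defined, with norm at most $Ce^{C/T}\|y^0\|_\hi$. By the Riesz theorem, there is $f$ satisfying \eqref{cost} such that
\[
\int_0^Tf(T-t)\cdot Y_u(t)\,dt=-\langle y^0,e^{-TA}u\rangle_\hi
\]
for all such $u$. Taking $u=\varphi_j$ and comparing with \eqref{modes} gives $y_j(T)=0$ for every $j$.
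\end{proof}

\subsection{Optimality of the number of masses}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $P_1,\dots,P_p$ be the terminal pieces that do not meet $R$. Let $b_i$ be the bridge attached to $P_i$, and $w_i$ its endpoint outside $P_i$. No $w_i$ lies in any $P_j$, since otherwise $P_i$ and $P_j$ would contain all the vertices and $R$ would be empty.

If $P_i$ is not an end belonging to $D$, give $b_i$ the density $(\pi/(2\ell_{b_i}))^2$. Give every other edge $e$ the density $(2\pi/\ell_e)^2$. On an oriented edge of the latter kind, put
\[
s_e(x)=\frac{\ell_e}{2\pi}\sin\frac{2\pi x}{\ell_e},
\]
extended by zero. It vanishes at all vertices. Its derivative into $e$ is $1$ at the initial point and $-1$ at the final point. Summing the $s_e$ along an oriented cycle gives a function $u\in\W$ with $r_m(u,1)=0$ and $u|_R=0$. A basis of cycles gives $\beta$ independent functions of this kind.

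Next orient $b_i$ away from $w_i$. If $P_i$ is an end in $D$, put $u_i=s_{b_i}$. Otherwise let $c_i=2\ell_{b_i}/\pi$ and put
\[
u_i=c_i\sin\frac{\pi x}{2\ell_{b_i}}\ \text{ on }b_i,\qquad u_i=c_i\cos\frac{2\pi x}{\ell_e}\ \text{ on each edge $e$ of }P_i,\qquad u_i=0\ \text{ elsewhere}.
\]
In both cases $u_i\in\W$ vanishes on $R$. It satisfies \eqref{strong} with $\la=1$ and $g=0$, except that its derivatives at $w_i$ sum to $1$. For $2\le i\le p$, choose a simple path from $w_i$ to $w_1$. It uses none of the $b_j$. The function
\[
u_1-u_i+\sum_{e\text{ on the path}}s_e
\]
satisfies $r_m(\cdot,1)=0$ and vanishes on $R$. Among all the functions constructed, it is the only one that is nonzero on $b_i$.

We have obtained a space of dimension $\kappa$ of functions $u\in\W$ with $r_m(u,1)=0$ and $u|_R=0$. If fewer than $\kappa$ masses are added, some nonzero $u$ in this space vanishes at all their positions. It satisfies the same conditions for the new heat capacity. By \eqref{green}, it is an eigenfunction of the new operator with eigenvalue $1$ and $Bu=0$. For $y^0=u$, formula \eqref{modes} gives $\langle y(T),u\rangle=e^{-T}\|u\|_\hi^2\ne0$ for every control.
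\end{proof}

\begin{rmk}
For a star of $n\ge2$ identical uniform rods, with one end controlled and the others in $D$, the construction above uses a single density. So exactly $n-2$ masses are needed.

The case $n=3$ with unit lengths shows that ``almost every'' cannot be omitted from Theorems \ref{masses} and \ref{lengths}. The function equal to $\sin k\pi x$ and $-\sin k\pi x$ on the two uncontrolled rods, and to zero on the third, is an eigenfunction with $Bu=0$. For suitable $k$ it survives a mass of any size at any given rational position.

The hypothesis on cycles in Theorem \ref{lengths} cannot be omitted either, because a looping edge carries the unobserved eigenfunction $\sin(2\pi x/\ell_e)$ for every length. Theorem \ref{masses} has no such restriction.
\end{rmk}

\end{document}
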